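# A Logarithmic Threshold Separates Mean Field Games from Mean Field Control in Two-Timescale Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiuli, Fouque and Laurière proposed that one Q-learning algorithm, with one trajectory and one estimated population distribution, solves either a Mean Field Game (MFG) or a Mean Field Control (MFC) problem according to its learning rates. We prove that such a transition occurs and locate it up to a constant factor. We use constant learning rates, rare $\varepsilon$-greedy exploration, Gaussian noise in the observed costs, and a discount factor $\gamma$ close to one. The deciding quantity is $\rho^\mu\log\frac1{1-\gamma}$, where $\rho^\mu$ is the learning rate of the distribution. Above a constant, the algorithm follows a globally optimal control at all but a vanishing fraction of steps, with no convexity assumption. Below a smaller constant, it follows the Nash equilibrium in every game with a dominant control. For polynomially small $\rho^\mu$, it approaches the equilibrium of every game whose best response dynamics is globally stable.

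## 1 Introduction

Reinforcement learning computes controls from observed transitions and costs, without a model of the environment. Its basic tabular method is Q-learning [18]. For large populations of similar agents, mean field theory [13, 15] offers two targets. In an MFG, each agent responds optimally to the population. In an MFC problem, a planner chooses one control for everybody and accounts for its effect on the population.

Angiuli, Fouque and Laurière [1] proposed to reach both targets with one algorithm. A single agent runs Q-learning at rate $\rho^Q$, and the population is replaced by a moving average of her own states, updated at rate $\rho^\mu$. A slow average should give the equilibrium, and a fast one the social optimum.

The second claim faces an obstacle. The rest points of the averaged equations do not depend on the rates, and they are Nash equilibria up to the smoothing of the policy. The convergence analysis of Angiuli, Fouque, Laurière and Zhang [2] treats MFC with a different algorithm, which has one trajectory and one distribution per state-action pair, and assumes global stability of its limiting equation. This leaves open whether the one-distribution algorithm can find the social optimum, and at which rate its behavior changes.

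We answer both questions for constant rates. Let $H=1/(1-\gamma)$, fix a small $\rho^Q$, and let $H\to\infty$.

- If $K/\log H\le\rho^\mu\le\beta_0$, for suitable constants $K$ and $\beta_0$, the greedy control is a global social optimum almost all the time (Theorem 5.6).
- If $\rho^\mu\le\kappa/\log H$ and the game has a dominant control, the greedy control is the Nash equilibrium almost all the time (Theorem 4.5).
- If $\rho^\mu\le H^{-C}$ and the best response dynamics is globally stable, the distribution stays near the equilibrium (Theorem 6.2).

The first two results apply to the example of [2], where the two solutions differ. The order $1/\log H$ is therefore sharp. It is far below $\rho^Q$, and far above the rate $\rho^Q/H$ at which the Q-table relaxes.

The mechanism is lost in the averaged equations. Unused entries of the table act as an aspiration level. A control that costs less than this level sees its entries sink, so it is kept. A socially optimal control may become cheap only after being held for about $1/\rho^\mu$ steps. Noise achieves this with probability at least $e^{-C/\rho^\mu}$, and the algorithm makes polynomially many attempts in $H$. Comparing these two quantities gives the threshold.

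The results have some limits. We need Gaussian noise in the costs, of any fixed positive variance, which the learner may add herself. As in [1], optimality is over pure controls. The constants are not optimized, and we make no claim about the decreasing rates used in the experiments of [1, 2].

**Related works.** An, Lu, Wu and Xiang [4] prove a Lyapunov contraction for the deterministic iteration with constant rates. The analysis of [2] is extended to three timescales in [3]. Other MFC methods lift the state to the space of distributions [9] or estimate the sensitivity to the population [16].

Bell et al. [6] show that value-based learners in policy-dependent environments can converge only to policies that are best responses to themselves. Our iterates keep fluctuating, so that obstruction does not apply. Eberhard et al. [11] obtain optimal reactive policies under partial observation, with a modified Q-learning and a structural assumption.

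The idea that slow aspirations favor efficient outcomes goes back to Karandikar et al. [14], and Compte [10] compares Q-values with aspirations. Non-Nash behavior caused by asynchronous updates is studied for two players in [5, 19]. We also use exponential drift estimates in the style of [12], the Poisson equation method [8], and perturbed differential inclusions [7].

**Structure of the paper.** Section 2 presents the model and the algorithm. Section 3 gives estimates valid for every $\rho^\mu$. Sections 4 and 5 treat the two sides of the threshold, and Section 6 treats general games. Section 7 gives the example and Section 8 concludes.

## 2 Presentation of the Model and the Algorithm

**Notations.** The state space $\mathcal X$ and the action space $\mathcal A$ are finite, with at least two elements each. Put $S=|\mathcal X|$, and let $\boldsymbol\delta(x)$ be the point mass at $x$. Given a population distribution $\mu$, the transition kernel is $p(x'|x,a,\mu)$ and the cost is $f(x,a,\mu)$. Let $c_{min}=\min p$. Throughout we make the regularity and ergodicity assumptions of [2], with normalized costs.

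**Assumption 2.1.** The cost takes values in $[0,1]$. Both $f$ and $p$ are Lipschitz in $\mu$ for the $L^1$ norm, with constants $L_f$ and $L_p$, and $L_p<Sc_{min}$.

A control is a map $\alpha:\mathcal X\to\mathcal A$. The matrix $p(x'|x,\alpha(x),\mu)$ contracts differences of distributions by the factor $1-Sc_{min}$. Let $m^{\alpha,\mu}$ be its invariant law. The map $\mu\mapsto m^{\alpha,\mu}$ has Lipschitz constant at most $L_p/(Sc_{min})<1$, so it has a unique fixed point $\mu^\alpha$. Define the individual and social costs
$$J_\mu(\alpha)=\sum_x m^{\alpha,\mu}(x)f(x,\alpha(x),\mu),\qquad J(\alpha)=J_{\mu^\alpha}(\alpha).$$
The discounted cost $V^\alpha_\mu(x)$ of $\alpha$ against a fixed $\mu$ satisfies
$$|V_\mu^\alpha(x)-HJ_\mu(\alpha)|\le 1/(Sc_{min}).\tag{2.1}$$

**Algorithm.** We use Algorithm 1 of [2], with the $\varepsilon$-greedy rule of [1], constant rates and noisy costs. Write
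$$\rho=\rho^Q,\qquad\beta=\rho^\mu,\qquad\ell=\log H,\qquad\varepsilon=H^{-3}.$$
Fix $\sigma>0$. Let $V_n(x)=\min_aQ_n(x,a)$, and let the greedy control $\alpha_n$ attain this minimum, with ties broken in a fixed order.

> **Algorithm 1.** Start from any $X_0$ and $\mu_0$, and any $Q_0$ with entries in $[0,H]$. At step $n$:
>
> 1. With probability $\varepsilon$, *explore*: draw $A_n$ uniformly. Otherwise take $A_n=\alpha_n(X_n)$.
> 2. Observe $X_{n+1}\sim p(\cdot|X_n,A_n,\mu_n)$ and the cost $F_n+\sigma\xi_n$. Here $F_n=f(X_n,A_n,\mu_n)$, and $\xi_n$ is an independent standard Gaussian.
> 3. Set $\mu_{n+1}=\mu_n+\beta(\boldsymbol\delta(X_{n+1})-\mu_n)$.
> 4. Set $Q_{n+1}(X_n,A_n)=(1-\rho)Q_n(X_n,A_n)+\rho[F_n+\sigma\xi_n+\gamma V_n(X_{n+1})]$ and keep the other entries.

Let $\mathcal F_n$ be the history up to $(X_n,\mu_n,Q_n)$. Positive constants $c,C$ may depend on the model, $\sigma$ and $\rho$, but not on $H$, $\beta$ or the starting point. We take $H$ large and omit integer parts. The symbol $o(1)$ refers to $H\to\infty$. It is uniform over starting points and over the stated ranges of $\beta$ and $N$.

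## 3 Dynamics of the Q-table

Put $e_n=F_n+\sigma\xi_n-V_n(X_{n+1})/H$. The updated entry moves a fraction $\rho$ of the way to the *target* $V_n(X_{n+1})+e_n$.

Let $\underline Q_n$ and $\overline Q_n$ be the smallest and largest entries, and call their difference the *width*. Define
$$s_n=\max V_n-\min V_n,\qquad \overline Q^\alpha_n=\max_xQ_n(x,\alpha(x)),$$
$$w^\alpha_n=\overline Q^\alpha_n-\underline Q_n,\qquad D^\alpha_n=\min_{x,\,a\ne\alpha(x)}Q_n(x,a)-\overline Q^\alpha_n.$$
Three facts follow from the update rule.

- **(F1)** In one step, $\underline Q_n$ falls by at most $|e_n|$. Each of $\max V_n$, $\overline Q_n$ and $\overline Q_n^\alpha$ rises by at most $|e_n|$.
- **(F2)** An entry that increases at step $n$ stays below its target, hence below $\underline Q_{n+1}+s_n+2|e_n|$.
- **(F3)** We have $s_n\le w_n^\alpha$, with equality if $\alpha_n=\alpha$. If $D_n^\alpha>0$, then $\alpha_n=\alpha$.

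### 3.1 Exponential Estimates

**Lemma 3.1.** Given $\delta,B>0$, for every sufficiently small $\rho$ there is $\theta>0$ with the following property. Let $R_n$ be an adapted vector with at most $S|\mathcal A|$ coordinates. Let $i_n$ be an index, possibly void, determined by $(\mathcal F_n,A_n)$, and let $\tau$ be a stopping time. Suppose that on $\{n<\tau\}$:

(a) Coordinates other than $i_n$ do not increase, and
$$R_{n+1}(i_n)\le(1-\rho)R_n(i_n)+\rho(\max R_n+\zeta_n),$$
where $\mathbb E[e^{t\zeta_n}|\mathcal F_n,A_n]\le e^{-\delta t+Bt^2}$ for $t>0$.

(b) Given $\mathcal F_n$, with probability at least $c_{min}/2$ we have $R_j(i_j)=\max R_n$ for $j=n$ or $j=n+1$.

Then $\mathbb E[e^{\theta\max R_n};\,n\le\tau]\le Ce^{\theta\max R_0-cn}$.

*Proof.* Set $t=\delta/(2B)$, $\theta=t/\rho$, $q_1=1-e^{-t\delta/4}$ and $q_2=e^{-(\theta-t)\delta/4}$. Let $\Phi_n=\sum_ie^{\theta R_n(i)}$ and $u=\max R_n-R_n(i_n)$.

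The updated term of $\Phi$ has conditional mean at most $e^{\theta R_n(i_n)+t(u-\delta/2)}$. This is at most $(1-q_1)e^{\theta R_n(i_n)}$ if $u\le\delta/4$, and at most $q_2\Phi_n$ otherwise. Thus
$$\mathbf 1_{n<\tau}\,\mathbb E[\Phi_{n+1}|\mathcal F_n,A_n]\le(1+q_2)\Phi_n-q_1e^{\theta R_n(i_n)},$$
where the last term is absent if $i_n$ is void. Apply this twice and use (b). Over two steps, $\mathbb E[\Phi_n;n\le\tau]$ is multiplied by at most $(1+q_2)^2-q_1c_{min}/(2S|\mathcal A|)$. This is less than one for small $\rho$, since $q_2\to0$. ∎

Condition (b) holds whenever the maximal coordinate represents a greedy entry. Either its state is $X_n$, or its row is unchanged at step $n$ and is visited next with probability at least $c_{min}$. By Jensen's inequality, the conclusion also holds for smaller exponents than $\theta$.

**Lemma 3.2.** For small $\rho$, $\sup_n\mathbb P(\|Q_n\|_\infty>4H)\le e^{-cH}$.

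*Proof.* Lemma 3.1 applies to $R_n=V_n$ while $\max V_n\ge2H$, with $\zeta_n=-1+\sigma\xi_n$. Here $i_n=X_n$ if $A_n=\alpha_n(X_n)$, and $i_n$ is void otherwise. It also applies to $R_n=-Q_n$ while $\underline Q_n\le-H$, with $\zeta_n=-1-\sigma\xi_n$.

Either region is entered with an overshoot of at most $1+\sigma|\xi|$. Summing over the last entrance time gives $\mathbb E e^{\theta\|V_n\|_\infty}\le Ce^{2\theta H}$. This controls $\underline Q_n$. It also shows that the excess of a target over $3H$ has mean at most $e^{-cH}$.

A given pair is updated at step $n+1$ with conditional probability at least $c_{min}\varepsilon/|\mathcal A|$. Hence $y_n=\mathbb E(Q_n(x,a)-3H)^+$ satisfies $y_{n+2}\le(1-c\varepsilon)y_n+2e^{-cH}$. Markov's inequality concludes. ∎

**Convention.** From now on we kill the run when $\|Q_n\|_\infty>4H$ or $|\xi_{n-1}|>\ell$. All estimates allow any initial table with $\|Q_0\|_\infty\le4H$, so they can be restarted at stopping times. Expectations and counts of steps are restricted to survival. A prescribed course of events counts as realized if the run follows it until it is killed. Before killing, $|e_n|\le5+\sigma|\xi_n|$.

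By Lemma 3.2, the actual algorithm is killed with probability $o(1)$ in any given interval of polynomial length. To prove a frequency statement for all $N\ge H^k$, it therefore suffices to prove it for the killed run with $H^k\le N\le2H^k$, and to cut longer runs into such blocks.

**Lemma 3.3.** For every sufficiently small $\theta_1>0$,
$$\mathbb Ee^{\theta_1s_n}\le C(1+e^{\theta_1s_0-cn}).$$

*Proof.* Let $y$ minimize $V_0$, let $x_1,\dots,x_{S-1}$ be the other states, and put $b=2S-1$. Call a block of $b$ steps *contracting* if it has no exploration and follows the path $X_0,y,x_1,y,\dots,x_{S-1},y$. This has probability at least $q=(c_{min}/2)^b$.

The quantities $d_k(x)=\max V_0+\sum_{j<k}|e_j|-V_k(x)$ are nonnegative. A greedy step from $x$ to $x'$ gives $d_{k+1}(x)\ge(1-\rho)d_k(x)+\rho d_k(x')$, and the other coordinates do not decrease. On a contracting block we thus have $d_b(x)\ge\lambda s_0$ for all $x$, where $\lambda=\rho(1-\rho)^b$. With (F1),
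$$s_b\le(1-\lambda\mathbf 1_{\rm contracting})s_0+Z,\qquad Z=2\sum_{j<b}(5+\sigma|\xi_j|).\tag{3.1}$$
For small $\theta_1$ we have $(1-q)\mathbb Ee^{2\theta_1Z}<1$. Cauchy–Schwarz then gives $\mathbb Ee^{\theta_1s_b}\le(1-c)e^{\theta_1s_0}+C$, which we iterate. ∎

### 3.2 Changes of the Greedy Control

**Lemma 3.4.** There is $C_0$ such that, with probability $1-o(1)$, the width is at most $C_0\ell$ at some time before $H^5$.

*Proof.* For large $C_0$, two events hold on $[H^2,H^5]$ with probability $1-o(1)$. First, $s_n+|e_n|\le C_0\ell-1$, by Lemma 3.3. Second, every pair is updated in every interval of length $H^{7/2}$.

If the width always exceeded $C_0\ell$, every target would be at most $\overline Q_n-1$. Then $\overline Q_n$ would fall by $\rho$ in each such interval, and by more than $8H$ in total. This is impossible. ∎

**Lemma 3.5.** Let $\alpha$ be a control, $w=w_0^\alpha$ and $D\ge1$. With probability at least $e^{-C(w+D)}$, there is a time $n\le C(w+D)$ such that:

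- $D_n^\alpha\ge D$ and $s_n\le1$;
- $Q_n(x,a)\ge\underline Q_0$ whenever $a\ne\alpha(x)$;
- $\overline Q_j\le\overline Q_0+C(w+1)$ for $j\le n$.

*Proof.* We prescribe at most $C(w+D)$ steps without exploration, each of conditional probability at least $c$.

First prescribe contracting blocks with $\sigma\xi_n\in[6,7]$, so that $e_n\in[2,12]$. By (3.1), $s_n\le C$ after $C(w+1)$ steps. Every updated entry ends above $\underline Q_n+\rho$, and every block updates every row. So $\underline Q$ gains $\rho$ in every $|\mathcal A|$ blocks. Within $C(w+1)$ further steps, $\overline Q^\alpha$ must therefore increase. Stop there. By (F2), the current values $b=\underline Q$ and $b'=\overline Q^\alpha$ satisfy $b'-b\le C$.

Next visit the states cyclically for $\lceil D\rceil+|\mathcal A|$ rounds. In round $j$, require the updated entry to land in $(b-j-1,b-j)$ if it belongs to $\alpha$, and in $(b',b'+1)$ otherwise. In each row, the entry of $\alpha$ is updated by round $|\mathcal A|$ and remains greedy afterwards. The spans $s_n$ and the required displacements stay bounded. Each step thus asks $\xi_n$ to lie in an interval of length $1/(\rho\sigma)$ inside $[-C,C]$. The final table has the stated properties. ∎

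Step $n$ is a *switch* if $\alpha_{n+1}\ne\alpha_n$. Time $n$ is *quiet* if it is preceded by $H^{3/2}$ steps with no switch and no exploration. Let $W_n=\sum_{x,a}Q_n(x,a)-\sum_xV_n(x)$.

**Lemma 3.6.** (a) At a step without exploration, neither $W_n$ nor the second smallest entry of any row decreases. Conditionally on $\mathcal F_n$ and on not exploring,
$$\mathbb P(\text{switch})\le e^3\,\mathbb P(W_{n+1}-W_n\ge\rho\sigma/\ell)+e^{-\ell^2/2}.$$

(b) For $N\ge H^3$, the expected number of switches and explorations before $N$ is at most $C\ell N/H^2$. In particular, the expected fraction of times that are not quiet is $o(1)$.

*Proof.* (a) The smallest entry of a row is replaced, and $W$ grows by the excess of the new entry over the former second smallest. Given also $X_{n+1}$, this excess is $\rho\sigma(\xi_n-z)^+$ for some $z$. Almost surely, a switch means $\xi_n>z$.

If $z>\ell$, use the Gaussian tail bound. Otherwise, the Gaussian hazard rate is at most $\ell+2$ on $[z,z+1/\ell]$, so $\mathbb P(\xi_n\ge z+1/\ell)\ge e^{-3}\mathbb P(\xi_n>z)$.

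(b) The range of $W$ is $O(H)$, and an exploration changes it by $O(H)$ in mean. The expected total increase at the other steps is therefore at most $C(H+N\varepsilon H)$. Apply (a). ∎

The last estimate concerns the distribution and is proved in Appendix A. It involves no killing, and its constants depend only on the model.

**Lemma 3.7.** For any control $\alpha$ and any adapted actions,
$$\mathbb E\|\mu_n-\mu^\alpha\|_1\le C\Big(\sqrt\beta+e^{-c\beta n}+\beta\sum_{j<n}e^{-c\beta(n-j)}\,\mathbb P(A_j\ne\alpha(X_j))\Big).$$
If $A_j=\alpha(X_j)$ for all $j$, then $\sum_{n<T}|\mathbb EF_n-J(\alpha)|\le C(1/\beta+T\sqrt\beta)$ for every $T$.

## 4 Mean Field Game

### 4.1 Mean Field Game Formulation

A Nash equilibrium consists of a distribution and a policy that is optimal against it and has it as invariant law. In this section we assume that one control is dominant.

**Assumption 4.1.** There are a control $\hat\alpha$ and $\delta>0$ such that $J_\mu(\alpha)\ge J_\mu(\hat\alpha)+8\delta$ for all $\mu$ and all $\alpha\ne\hat\alpha$.

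By (2.1), for large $H$ the control $\hat\alpha$ is the unique discounted best response to every $\mu$. The unique equilibrium is then $(\mu^{\hat\alpha},\hat\alpha)$. It need not minimize $J$.

Write $w_n$, $D_n$ and $\bar v_n$ for $w_n^{\hat\alpha}$, $D_n^{\hat\alpha}$ and $\overline Q_n^{\hat\alpha}$, and put
$$z_n=\underline Q_n/H-J_{\mu_n}(\hat\alpha).$$
The entries of $\hat\alpha$ can sink once $z_n\ge3\delta$, while those of other controls cannot as long as $z_n\le5\delta$. We will show that $\hat\alpha$ takes over while $z_n$ crosses the interval between these values.

### 4.2 Estimates on a Short Window

In this subsection we assume $s_0\le\ell^2$, and consider a window of length $L\le\ell^2$ with $\beta L\le\kappa_1$. Here $\kappa_1$ is a small constant depending on the model.

**Lemma 4.2.** For small $\rho$ there are $\theta\ge\theta_1>0$ such that, for $0\le i\le n\le L$ and conditionally on $\mathcal F_i$:

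(a) If $z_0\ge3\delta$, then $\mathbb E[e^{\theta(\bar v_n-\bar v_i)};\ \alpha_j=\hat\alpha\text{ for }i\le j<n]\le Ce^{-c(n-i)}$.

(b) If $z_0\le5\delta$, then for each $y$, $\mathbb E[e^{\theta(\underline Q_i-\underline Q_n)};\ \alpha_j(y)\ne\hat\alpha(y)\text{ for }i\le j\le n]\le Ce^{-c(n-i)}$.

(c) If $z_0\le5\delta$, then $\mathbb Ee^{\theta_1w_n}\le C(1+e^{\theta_1w_i-c(n-i)})$.

*Proof.* For a function $h$ on $\mathcal X$, write
$$G_h(x,a,\mu)=f(x,a,\mu)+\sum_{x'}p(x'|x,a,\mu)h(x')-h(x).$$
The Poisson equation of $\hat\alpha$ gives $h$ with $G_h(x,\hat\alpha(x),\mu_0)=J_{\mu_0}(\hat\alpha)$.

Now delete the pair $(y,\hat\alpha(y))$. The remaining decision problem has optimal average cost at least $J_{\mu_0}(\hat\alpha)+8\delta$. Its average cost optimality equation [17, Section 8.4] gives $h_y$ with $G_{h_y}(x,a,\mu_0)\ge J_{\mu_0}(\hat\alpha)+8\delta$ at all remaining pairs.

Each of these functions solves the Poisson equation of some control, so its oscillation is at most $1/(Sc_{min})$. For small $\kappa_1$, replacing $\mu_0$ by $\mu_n$ changes $G_h$ and $G_{h_y}$ by at most $\delta$. Also, by (F1), $|V_n(x)-\underline Q_0|\le C\ell^3\le\delta H$ throughout the window.

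For (a), apply Lemma 3.1 with
$$R_n(x)=Q_n(x,\hat\alpha(x))-h(x),\qquad\zeta_n=e_n+h(X_{n+1})-h(X_n).$$
The conditional mean of $\zeta_n$ is at most $2\delta-z_0\le-\delta$.

For (b), apply it on the remaining pairs with
$$R_n(x,a)=h_y(x)-Q_n(x,a),\qquad\zeta_n=h_y(X_n)-h_y(X_{n+1})-e_n.$$
While $\alpha_n(y)\ne\hat\alpha(y)$, all greedy entries belong to these pairs. The conditional mean of $\zeta_n$ is at most $z_0-6\delta\le-\delta$. In both cases $\zeta_n$ is a bounded variable plus an independent Gaussian, so $B$ does not depend on $\rho$.

For (c), take $i=0$ to lighten the notation. Fix $y$ and put $u_n=Q_n(y,\hat\alpha(y))-\underline Q_n$. If $\alpha_n(y)=\hat\alpha(y)$, then $u_n\le s_n$. Otherwise, let $j$ be the smallest time such that, throughout $[j,n]$, this entry is not greedy and does not increase. Then $u_n\le u_j+\underline Q_j-\underline Q_n$. Moreover $u_0\le w_0$, and if $j>0$ then $u_j\le s_{j-1}+2|e_{j-1}|$ by (F1) and (F2). Summing over $j$ and using (b) with exponent $\theta_1$ gives
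$$\mathbb Ee^{\theta_1u_n}\le\mathbb Ee^{\theta_1s_n}+Ce^{\theta_1w_0-cn}+C\sum_{j=1}^ne^{-c(n-j)}\,\mathbb Ee^{\theta_1s_{j-1}}.$$
Apply Lemma 3.3 and sum over $y$. ∎

By (a) and Markov's inequality, there is $\nu>0$ such that, when $z_0\ge3\delta$,
$$\mathbb P\big(\alpha_j=\hat\alpha\text{ on }[i,n),\ \ \bar v_n>\bar v_i+t-\nu(n-i)\,\big|\,\mathcal F_i\big)\le Ce^{-\theta t-c(n-i)}.\tag{4.1}$$

**Proposition 4.3.** Suppose $3\delta\le z_0\le5\delta$. The probability that there is no exploration before $L$ and $D_L<\nu L/3$ is at most $Ce^{\theta_1w_0-cL}$.

*Proof.* By Lemma 4.2(c), there are constants $b,R,C_1$ such that
$$\mathbb E[e^{\theta_1w_{n+b}}|\mathcal F_n]\le\tfrac12\,C_1^{\mathbf 1\{w_n\le R\}}e^{\theta_1w_n}.$$
Let $n_j$ count the indices $i<j$ with $w_{ib}\le R$. Then $2^jC_1^{-n_j}e^{\theta_1w_{jb}}$ is a supermartingale. Hence, for some $c_1>0$, at least $c_1L$ times in $[0,L/2]$ have $w_n\le R$, except with probability $Ce^{\theta_1w_0-cL}$.

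Kill the run also at the first exploration. At the first time with $w_n\le R$, start an *attempt*. It requires the outcome of Lemma 3.5, with a large constant $D$, to occur at a time $i$ within the bounded deadline of that lemma. It then requires
$$\bar v_n\le\bar v_i+D-1-\nu(n-i)\qquad(i\le n\le L).$$
While this holds, $\hat\alpha$ remains greedy. If a requirement fails, start a new attempt at the next time with $w_n\le R$.

By Lemma 3.5 and (4.1), an attempt fails with probability at most $1-q$, for a constant $q>0$. Its duration $\tau$ has an exponential tail on the event of failure. So $\mathbb E[e^{c\tau};\text{failure}]\le1-q/2$ for small $c$, and the total duration of failed attempts has a bounded exponential moment.

This total is below $c_1L$ except with probability $Ce^{-cL}$. In that case some attempt started by time $L/2$ does not fail, and $D_L\ge\nu(L/2-C)$. Bounded values of $L$ are covered by enlarging the constant in the statement. ∎

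### 4.3 Convergence Below the Threshold

Fix an integer $k\ge7$. Choose $r=\Lambda\ell$, $L=\Lambda'r$ and $L_*=\Lambda''L$. The constants $\Lambda\ge C_0$, $\Lambda'$ and $\Lambda''\in\mathbb N$ are taken large in this order, depending on $k$. In particular we require
$$(1-\rho)^k\frac{\nu L}3>(3k+1)r,\qquad\Lambda''\ge2k+2,\qquad(1-\rho)^k\frac\nu2\Big(\frac{L_*}2-k\Big)\ge\frac{\nu L}3.\tag{4.2}$$
Then take $\kappa$ so small that $\beta\le\kappa/\ell$ has two consequences. First, $\beta L\le\kappa_1$. Second, $z_n$ moves by at most $\delta/2$ in $L_*$ steps from any time with $s_n\le\ell^2$. This is possible by (F1), since $J_\mu(\hat\alpha)$ is Lipschitz in $\mu$.

Call time $n$ *safe* if $w_n\le r$ and, in addition, either $z_n\le4\delta$ or $D_n\ge\nu L/3$.

**Proposition 4.4.** Let $\beta\le\kappa/\ell$, and suppose time $0$ is safe. With probability $1-o(1)$, up to time $2H^k$ all multiples of $L_*$ are safe and $\alpha_n=\hat\alpha$ at all quiet times.

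*Proof.* Use Lemmas 3.3 and 4.2, inequality (4.1) and Proposition 4.3. For large $\Lambda$ and $\Lambda'$, each property below fails at a given time $i$ with probability $O(H^{-k-1})$. We may therefore assume that all of them hold throughout.

1. We have $s_i+|e_i|\le2r$, and $[i,i+L_*)$ contains at most $k$ explorations.
2. If $w_i\le r$ and $z_i\le5\delta$, then $w_{i+L}\le r$.
3. If $z_i\ge3\delta$, $n\le i+L$ and $\hat\alpha$ is greedy on $[i,n)$, then $\bar v_n\le\bar v_i+r-\nu(n-i)$.
4. If $w_i\le r$, $3\delta\le z_i\le5\delta$ and $[i,i+L)$ has no exploration, then $D_{i+L}\ge\nu L/3$.
5. If $z_i\le5\delta$ and one control other than $\hat\alpha$ is greedy throughout $[i,i+L]$, then $\underline Q_{i+L}>\underline Q_i+r$.

We show that $L_*$ is safe. Induction then gives the first claim.

If $z_0\le7\delta/2$, then $z_n\le4\delta$ up to $L_*$, and property 2 suffices. Otherwise $z_n\ge3\delta$ up to $L_*$, and we claim that $D_i\ge\nu L/3$ for some $i\le L_*/2$. If $z_0>4\delta$, take $i=0$. If not, $z_n$ stays in $[3\delta,5\delta]$. One of the first $k+1$ windows of length $L$ has no exploration, and properties 2 and 4 apply to it.

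Now follow $D_n$ from this time on, as long as it is positive. Over $t$ steps without exploration, the entries outside $\hat\alpha$ do not move. Iterating property 3, with $\nu L\ge2r$, shows that $D$ gains at least $\nu t/2-r$. An exploration replaces $D$ by at least $(1-\rho)D-2r$, by property 1. There are at most $k$ explorations. By (4.2), $D_n$ therefore stays positive and $D_{L_*}\ge\nu L/3$.

It remains to check $w_{L_*}\le r$. Here $w_{L_*}=s_{L_*}$. By Lemma 3.3, we may also assume that $s_n\le r$ for all $L\le n\le2H^k$. So $L_*$ is safe.

Finally, let $n$ be quiet. There is a safe time $i$ such that $[i,i+L]$ lies in the preceding $H^{3/2}$ steps. If $D_i>0$, then $\alpha_n=\alpha_i=\hat\alpha$. Otherwise $z_i\le4\delta$. If $\alpha_i(y)\ne\hat\alpha(y)$ for some $y$, the unused entry $Q(y,\hat\alpha(y))$ remains at most $\underline Q_i+r$, which contradicts property 5. ∎

We can now state the main result of this section.

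**Theorem 4.5.** Under Assumptions 2.1 and 4.1, for every sufficiently small $\rho^Q$ there are $\kappa,C>0$ such that, for $0<\rho^\mu\le\kappa/\log H$ and $N\ge H^C$,
$$\frac1N\sum_{n<N}\mathbb P(\alpha_n\ne\hat\alpha)=o(1),\qquad\frac1N\sum_{n<N}\mathbb E\|\mu_n-\mu^{\hat\alpha}\|_1\le o(1)+\frac C{N\rho^\mu}.$$

*Proof.* From any starting point, Lemma 3.4 gives a time with $w_n\le C_0\ell\le r$. If $z_n\le4\delta$, this time is safe.

Otherwise apply Lemma 3.5 with a large constant $D$. It succeeds with probability at least $H^{-C}$. It takes at most $C\ell\le L_*$ steps, so it ends with $z\ge3\delta$. By (4.1) and Lemma 3.3, the time $L$ steps later is safe with probability at least $1/3$.

Thus a safe time occurs within $2H^5$ steps with probability at least $H^{-C_2}$. The exponent $C_2$ comes from Lemmas 3.4 and 3.5, and does not depend on $k$. Take $k\ge C_2+7$. With probability $1-o(1)$, a safe time then occurs before $H^{k-1}$.

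Proposition 4.4 and Lemma 3.6(b) give the first assertion for $H^k\le N\le2H^k$, and hence for all $N\ge H^k$. The second follows by summing the bound of Lemma 3.7. ∎

## 5 Mean Field Control

### 5.1 Mean Field Control Formulation

A *social optimum* is a control that minimizes $J$. Write $J^*=\min J$. This is the stationary MFC problem of [1], whose objective equals $HJ(\alpha)$ for every $\gamma$. If the minimizer is unique, (2.1) shows that for large $H$ it also solves the asymptotic MFC problem of [1] from every initial state.

Assumption 4.1 is not used in this section. Fix $0<\eta\le1/(15|\mathcal A|^S)$, and take $\rho\le\eta/6$ small enough for Lemma 3.2. The rate $\beta$ enters only through the following property, which we assume until Theorem 5.6.

**Assumption 5.1.** There is an integer $1\le T\le\ell$ such that, for every $\alpha$ and every $(X_0,\mu_0)$, the actions $A_n=\alpha(X_n)$ give
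$$\Big|\mathbb E\sum_{n<T}F_n-TJ(\alpha)\Big|\le\eta T.$$

There are $|\mathcal A|^S$ controls. We can therefore choose a level $g$ with
$$J^*<g\le J^*+15\eta|\mathcal A|^S\le2,\qquad|g-J(\alpha)|\ge7\eta\quad\text{for all }\alpha.$$
Call $\alpha$ *good* if $J(\alpha)<g$, and *bad* otherwise. Through Proposition 5.5, all constants depend only on $S,|\mathcal A|,c_{min},\sigma,\rho$ and $\eta$.

### 5.2 Evolution Under a Fixed Control

**Lemma 5.2.** Let $\alpha=\alpha_0$ and $v_n(x)=Q_n(x,\alpha(x))$. Let $\tau$ be the first $n$ such that $\alpha_n\ne\alpha$ or step $n$ explores. Suppose $s_0\le\ell^2$ and $1\le t\le\ell$, and put $E=C(s_0+Tt)$. With probability at least $1-Ce^{-t}$, for all $x$ and all $n\le\tau\wedge H^4$,
$$\min\{H(J(\alpha)-5\eta),\ \min v_0+cn-E\}\le v_n(x)\le\max\{H(J(\alpha)+5\eta),\ \max v_0-cn+E\}.$$

*Proof.* Consider the convex combination
$$u_n=\frac{\sum_xv_n(x)-\rho v_n(X_n)}{S-\rho}.$$
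For $n<\tau$, the sum of the $v_n(x)$ increases by $\rho(e_n+v_n(X_{n+1})-v_n(X_n))$. Also $v_{n+1}(X_{n+1})=v_n(X_{n+1})+\rho e_n\mathbf 1\{X_{n+1}=X_n\}$. Hence
$$u_{n+1}-u_n=a\omega_ne_n,\qquad a=\frac\rho{S-\rho},\qquad\omega_n=1-\rho\mathbf 1\{X_{n+1}=X_n\}.$$
With $\tilde u_n=u_n-HJ(\alpha)$, this reads
$$\tilde u_{n+1}=\tilde u_n+a\Big(\zeta_n-\frac{\omega_n\tilde u_n}H\Big),\qquad\zeta_n=\omega_n\Big(F_n-J(\alpha)+\sigma\xi_n+\frac{u_n-v_n(X_{n+1})}H\Big).$$

We claim that, with probability at least $1-Ce^{-t}$, for all $i\le n\le\tau\wedge H^4$,
$$\max v_n-\min v_n\le s_0+C(t+\log(1+n)),\tag{5.1}$$
$$\Big|\sum_{i\le j<n}\zeta_j\Big|\le3\eta(n-i)+CT(t+\log(1+i)).\tag{5.2}$$
The first bound follows from Lemma 3.3, the Gaussian tails and a union bound.

For the second, fix $i$ and continue the environment under $\alpha$ after $\tau$. Sums of $F_j-J(\alpha)$ over successive blocks of length $T$ are bounded by $T$, and their conditional means are at most $\eta T$ in absolute value. The terms $\omega_j\sigma\xi_j$ are sub-Gaussian martingale differences. The maximal inequality for exponential supermartingales gives, for $y\ge0$,
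$$\mathbb P\Big(\exists n:\ \Big|\sum_{i\le j<n}(F_j-J(\alpha)+\omega_j\sigma\xi_j)\Big|>2\eta(n-i)+Ty\Big)\le Ce^{-cy}.$$
Take $y=C(t+\log(1+i))$ and sum over $i$. By (5.1), the remaining part of $\zeta_j$ is at most $\rho+o(1)\le\eta$ in absolute value. This proves (5.2).

Let $i\le n$ be minimal such that $\tilde u_j\ge4\eta H$ on $[i,n)$. By (5.2),
$$\tilde u_n\le\tilde u_i-\tfrac12a\eta(n-i)+CT(t+\log(1+i)).$$
If $i>0$, then $\tilde u_i\le4\eta H+o(H)$, so $v_n\le H(J(\alpha)+5\eta)$. If $i=0$, add (5.1) and absorb its logarithm in the linear term. This proves the upper bound. The lower bound is symmetric. ∎

**Proposition 5.3.** Suppose $\alpha$ is good, $w=w_0^\alpha\le\ell^2$ and $\underline Q_0\ge(g-\eta)H$. With probability at least $ce^{-C(w+T)}$, the maximum $\overline Q_n$ falls below $gH$ within $H^4$ steps, without first exceeding $\overline Q_0+C(w+1)$.

*Proof.* Apply Lemma 3.5 with $D$ a large multiple of $T$, and then Lemma 5.2 with a large constant $t$. With probability at least $ce^{-C(w+T)}$, the next $H^2$ steps have no switch and no exploration. At their end, the entries of $\alpha$ are at most $(g-2\eta)H$ and all the others are at least $(g-\eta)H$.

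As long as $\overline Q\ge gH$, require the next exploration to occur within $H^{7/2}$ steps and to update a largest entry. This has conditional probability at least $c_{min}/(2|\mathcal A|)$. Meanwhile, Lemma 3.3 and Lemma 5.2 with $t=\ell$ keep the entries of $\alpha$ below $(g-2\eta+o(1))H$, except with probability $o(1)$.

The explored entry loses at least $\rho\eta H$. It remains above
$$(1-\rho)gH-4\rho H-C\ell\ge(g-\eta-o(1))H,$$
so $\alpha$ remains greedy. A bounded number of such explorations brings every entry below $gH$, at the cost of a constant factor in probability. ∎

For $w$ of order $\ell$, this probability is a negative power of $H$ with a possibly large exponent. The next result reduces the exponent.

**Proposition 5.4.** There is $\kappa_0>0$ such that the following holds when $T\le\kappa_0\ell$. Suppose the initial width is at most $\ell^2$ and $gH\le\overline Q_0\le(g+\eta/2)H$. With probability at least $H^{-1/2}$, the maximum $\overline Q_n$ falls below $gH$ before exceeding $\overline Q_0+\ell^4$.

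*Proof.* Put $n_1=\ell^3$ and $n_2=\ell^{12}$. With probability $1-o(1)$, the following hold. Before $n_2$ there is no exploration and $|e_n|\le\sqrt\ell/3$. On $[n_1,n_2]$ we have $s_n\le\sqrt\ell/3$. All entries then remain between $(g-\eta)H$ and $(g+\eta)H$ until $n_2$, and the width at time $n_1$ is at most $\ell^4$.

Let $\tau$ be the first $n\ge n_1$ at which $\alpha_n$ is good or $\overline Q_n>\overline Q_{n_1}$. If $\tau\le n_2$, then (F2) or (F3) provides a good $\alpha$ with $w_\tau^\alpha\le\sqrt\ell$. Up to that time, $\overline Q$ has gained at most $\ell^{7/2}$. Proposition 5.3 then gives success with probability at least $ce^{-C(\sqrt\ell+T)}$, which exceeds $2H^{-1/2}$ for small $\kappa_0$.

It remains to prove that $\mathbb P(\tau>n_2)=o(1)$. From $n_1$ until just before $\tau$ or the first exploration, $W$ gains at most $C\ell^4$. By Lemma 3.6(a), the expected number of switches in this period, up to $n_2$, is at most $C\ell^5$. With probability $1-o(1)$ there are at most $\ell^6$.

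If $\tau>n_2$, some bad control is therefore held for $\ell^5$ steps, starting at $n_1$ or just after a switch. At the start of this stretch, $\min V\ge\underline Q_{n_1}-\sqrt\ell$. Indeed, a newly greedy entry was second smallest in its row, and second smallest entries have not decreased.

Apply Lemma 5.2 with $t=\ell$ at every possible starting time. The total failure probability is $O(\ell^{12}/H)$. For a bad control, $H(J(\alpha)-5\eta)\ge(g+2\eta)H$. So at the end of the stretch its entries exceed $\underline Q_{n_1}+c\ell^5-C\ell^2>\overline Q_{n_1}$. This contradicts $\tau>n_2$. ∎

### 5.3 Convergence Above the Threshold

**Proposition 5.5.** If $T\le\kappa_0\ell$, there is a constant $k$ such that, for $N\ge H^k$, the expected fraction of times $n<N$ at which $\alpha_n$ is bad is $o(1)$.

*Proof.* By Lemma 3.4 and Proposition 5.3, from any starting point $\overline Q$ is below $gH$ at some time within $2H^5$ steps, with probability at least $H^{-C}$. Put $N_0=H^{k-1}$ with $k$ large. With probability $1-o(1)$, there is then a time in $[H^2,N_0]$ with $\overline Q_n<gH$. With probability $1-o(1)$, we also have $s_n+2|e_n|\le\ell^2$ on this interval.

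Suppose these events hold and $\overline Q_{N_0}>(g+\eta)H$. After some time $n$, the maximum then crosses all the levels
$$gH+j\ell^5,\qquad0\le j\le\eta H/(3\ell^5),$$
without returning below $gH$. By (F1) and (F2), the overshoot and the width are at most $\ell^2$ at each first crossing.

For fixed $n$, apply Proposition 5.4 and the strong Markov property at each crossing. Such a passage has probability at most $(1-H^{-1/2})^{cH/\ell^5}$. A union bound over $n$ gives $\mathbb P(\overline Q_{N_0}>(g+\eta)H)=o(1)$. By the Markov property, the same holds at every later time.

Now let $n\ge N_0$ be quiet, with $\alpha_n$ bad. Apply Lemmas 3.3 and 5.2 at time $n-H^{3/2}$, with $t=\ell$. Except with probability $o(1)$, they give $V_n\ge(g+2\eta)H$. So this situation has probability $o(1)$. Lemma 3.6(b) handles the times that are not quiet. ∎

We can now state the main result of this section.

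**Theorem 5.6.** Under Assumption 2.1, there is $\beta_0>0$ with the following property. For every sufficiently small $\rho^Q$ there are $K,C>0$ such that, for $K/\log H\le\rho^\mu\le\beta_0$ and $N\ge H^C$,
$$\frac1N\sum_{n<N}\mathbb P(J(\alpha_n)\ne J^*)=o(1),\qquad\frac1N\sum_{n<N}\mathbb E\|\mu_n-\mu^{\alpha_n}\|_1\le C\sqrt{\rho^\mu}+o(1).$$

*Proof.* Choose $\eta$ so small that $J$ takes no value in $(J^*,J^*+15\eta|\mathcal A|^S]$. The good controls are then exactly the social optima.

By Lemma 3.7, for small $\beta_0$ the inequality of Assumption 5.1 holds with $T=\lceil C/(\eta\beta)\rceil$. For large $K$, this is at most $\min(1,\kappa_0)\ell$. Proposition 5.5 gives the first assertion.

Before a quiet time, the actions have followed one control for $H^{3/2}$ steps. Lemmas 3.7 and 3.6(b) therefore give the second assertion. ∎

## 6 General Mean Field Games

Without a dominant control, equilibria may be mixed. For the average cost, their distributions are the rest points of the best response dynamics
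$$\dot\mu\in\operatorname{conv}\{m^{\alpha,\mu}:\alpha\in\operatorname{argmin}J_\mu\}-\mu.\tag{6.1}$$
The following assumption is the counterpart, for greedy actions, of the stability assumption in [2].

**Assumption 6.1.** All solutions of (6.1) in the simplex converge to a rest point $\hat\mu$, uniformly over solutions.

**Theorem 6.2.** Under Assumptions 2.1 and 6.1, let $r>0$. For every sufficiently small $\rho^Q$ there is $C$ such that, for $0<\rho^\mu\le H^{-C}$,
$$\limsup_{n\to\infty}\mathbb P(\|\mu_n-\hat\mu\|_1>r)=o(1).$$

*Proof.* Choose $t_0$ such that all solutions are within $r/2$ of $\hat\mu$ at time $t_0$. Call a path in the simplex *$\vartheta$-approximate* if it satisfies
$$\mu(t)=\mu(0)+\int_0^t\Big(\sum_\alpha\lambda_\alpha(s)m^{\alpha,\mu(s)}-\mu(s)\Big)ds$$
on $[0,t_0]$, up to a uniform error $\vartheta$. Here $\lambda(s)$ is a probability vector carried by the controls that minimize $J_{\mu(s)}$ to within $\vartheta$.

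For small $\vartheta$, every such path ends within $r$ of $\hat\mu$. Otherwise, let $\vartheta\to0$ and extract a uniform limit of the paths and a weak-$*$ limit of the weights. The limiting weight of $\alpha$ vanishes on the open set of times where $\alpha$ is not optimal. So the limit solves (6.1), a contradiction. Fix such a $\vartheta\le1$, and take $\eta=\vartheta/(15|\mathcal A|^S)$.

Freeze the population argument of $f$ and $p$ at a value $\mu$. The frozen model satisfies Assumption 5.1 with $J=J_\mu$ and $T=\lceil1/(\eta Sc_{min})\rceil$. Proposition 5.5 applies with $N=H^k$, uniformly in $\mu$.

Use identity (A.1) on each stretch between switches. It writes $\sum_{n<N}(\boldsymbol\delta(X_{n+1})-m^{\alpha_n,\mu})$ as a martingale with bounded increments, plus a bounded term for each stretch and each exploration. By Lemma 3.6(b) and Proposition 5.5,
$$\mathbb E\Big\|\frac1N\sum_{n<N}\boldsymbol\delta(X_{n+1})-\sum_\alpha\lambda_\alpha m^{\alpha,\mu}\Big\|_1=o(1),\tag{6.2}$$
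for a random probability vector $\lambda$ carried by the $\vartheta$-optimal controls.

Let $\beta\le N^{-3}$. On a block of $N$ steps, compare the actual run with the run frozen at the initial distribution of the block. At each step, the laws of the next state and of the Gaussian cost differ by at most $C\beta N$ in total variation. The two runs can thus be coupled to agree with probability $1-O(1/N)$. With Lemma 3.2, this shows that (6.2) holds on every block of the actual run.

Over a block,
$$\mu_{i+N}-\mu_i=\beta\sum_{i\le n<i+N}(\boldsymbol\delta(X_{n+1})-\mu_i)+O(\beta^2N^2).$$
Sum over $t_0/(\beta N)$ blocks. For every $i$, the path $t\mapsto\mu_{i+N\lfloor t/(\beta N)\rfloor}$ is $\vartheta$-approximate with probability $1-o(1)$. For large $n$, choose $i$ so that this path ends at $\mu_n$. ∎

## 7 Example

We take the model of [2, Section 5]. The states are $0$ and $1$, and the actions are *stay* ($s$) and *move* ($m$). The intended state is reached with probability $1-p$, where $0<p<1/2$. After normalization, the cost is
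$$f(x,a,\mu)=\frac{x+b\,\mu(0)}{1+b},\qquad b>1.$$
Assumption 2.1 holds with $L_p=0$ and $c_{min}=p$.

Let $q_\alpha$ be the invariant probability of state $1$. It equals $p$ for $\alpha=(s,m)$, $1-p$ for $(m,s)$, and $1/2$ for the other two controls. We have
$$J_\mu(\alpha)=\frac{q_\alpha+b\,\mu(0)}{1+b},\qquad J(\alpha)=\frac{b-(b-1)q_\alpha}{1+b}.$$
Thus $(s,m)$ is dominant, with $8\delta=(1/2-p)/(1+b)$, and $(m,s)$ is the unique social optimum. For the values $b=5$ and $p=0.01$ used in [2], Theorems 4.5 and 5.6 give:

| Learning rate | Control used almost all the time | Social cost before normalization |
|---|---|---|
| $0<\rho^\mu\le\kappa/\log H$ | Nash equilibrium $(s,m)$ | $4.96$ |
| $K/\log H\le\rho^\mu\le\beta_0$ | Social optimum $(m,s)$ | $1.04$ |

Comparing the speeds of the two updates does not predict the outcome. For $\rho^\mu=K/\log H$, the ratio $\rho^\mu/\rho^Q$ tends to zero, yet the algorithm solves the control problem. For $\rho^\mu=H^{-1/2}$, the distribution relaxes much faster than the table, yet the algorithm solves the game.

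## 8 Conclusion

Q-learning with one trajectory and one distribution can learn either a Nash equilibrium or a global social optimum, through the choice of $\rho^\mu$ alone. In the setting studied here, a rate of order $1/\log H$ suffices for the social optimum in every model, and no smaller order suffices in general. We have not determined whether there is an exact critical constant between $\kappa$ and $K$. The behavior of games without a dominant control, for rates between $H^{-C}$ and $K/\log H$, also remains open.

## A Proof of Lemma 3.7

Let $P$ be the transition matrix of $\alpha$ at $\mu^\alpha$, and let $\Pi$ be the matrix whose rows equal $\mu^\alpha$. Put $\Gamma=\sum_{j\ge0}(P^j-\Pi)$. Then $(I-P)\Gamma=I-\Pi$, and $\|u\Gamma\|_1\le\|u\|_1/(Sc_{min})$ for row vectors $u$ of zero mass. With $p_j=p(\cdot|X_j,A_j,\mu_j)$,
$$\boldsymbol\delta(X_{j+1})-\mu^\alpha=(\boldsymbol\delta(X_{j+1})-p_j)\Gamma+(p_j-\boldsymbol\delta(X_j)P)\Gamma+(\boldsymbol\delta(X_j)-\boldsymbol\delta(X_{j+1}))P\Gamma.\tag{A.1}$$

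Multiply by $\beta(1-\beta)^{n-1-j}$ and sum over $j<n$. The first terms are bounded martingale differences and contribute $O(\sqrt\beta)$ in mean. The last terms contribute $O(\beta)$, by summation by parts.

Put $d_n=\mathbb E\|\mu_n-\mu^\alpha\|_1$, $b_j=\mathbb P(A_j\ne\alpha(X_j))$ and $q=L_p/(Sc_{min})<1$. The middle term has expected norm at most $qd_j+Cb_j$. Therefore
$$d_n\le\bar d_n:=2(1-\beta)^n+C\sqrt\beta+\beta\sum_{j<n}(1-\beta)^{n-1-j}(qd_j+Cb_j).$$
It follows that $\bar d_{n+1}\le(1-(1-q)\beta)\bar d_n+C\beta^{3/2}+C\beta b_n$, which gives the first assertion.

If the actions follow $\alpha$, the distance $l_n=\|\mathcal L(X_n)-\mu^\alpha\|_1$ satisfies $l_{n+1}\le(1-Sc_{min})l_n+L_pd_n$. Also $|\mathbb EF_n-J(\alpha)|\le l_n+L_fd_n$. Summing over $n<T$ gives the second assertion. ∎
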